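# A re-entrant phase transition for cure regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke and Patilea fit a logistic cure model by maximizing a Bernoulli log-likelihood in which the unobserved cure status is replaced by an inverse probability weighted surrogate. The surrogate can be negative, so a maximum need not exist. We study its existence for Gaussian covariates and Cox censoring whose log relative risk has standard deviation $b$. Existence is not monotone in the number $p$ of covariates. The estimator exists and is consistent until $\log p$ reaches $(\log\log n)^2/b^2$, where the criterion becomes unbounded. For small $b$, adding further noise covariates brings the maximum back, with an estimation error of order $\sqrt{p/n}$. The return takes place at $p/n\sim db^2/(4\log^2b)$ as $b\to0$, where $d$ is the dropout probability. It is caused by overfitting of the censoring model, and it does not occur with the true weights or with weights fitted on an independent sample.

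**Keywords.** Cox model; Existence of estimators; Inverse probability censoring weighting; Leave-one-out; Overfitting.

**MSC 2020 subject classification:** 62N01, 62N02, 62J12

## 1 Introduction

In many follow-up studies, part of the population never experiences the event of interest. Write $B=1$ for such a cured subject. The event time $T$ is infinite if $B=1$, and equals a finite latency $T_0$ otherwise. Cure regression concerns $\pi(X)=\Pr(B=1\mid X)$, and its difficulty is that censoring hides $B$.

Burke and Patilea (2021) avoid modelling the latency. They run a binary regression on $B^*=1-W$, where $W$ is zero for a censored subject and is otherwise the inverse probability of having escaped censoring. In their applications, $W$ is estimated from a Cox model containing all the covariates. They prove consistency and asymptotic normality in fixed dimension. They also observe that estimated weights give smaller variances than true ones, a known phenomenon in semiparametric estimation (Robins et al., 1994; Hitomi et al., 2008).

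A negative response makes a subject's contribution to the log-likelihood unbounded above. We therefore ask how many covariates the method can carry before its maximum is lost, and whether it matters that the weights are estimated.

For ordinary logistic regression, the maximum is lost when the data are separated (Albert and Anderson, 1984). With Gaussian covariates this happens at one critical value of $p/n$ (Candès and Sur, 2020). Similar transitions are known for other convex losses (Koriyama and Bellec, 2025) and for the partial likelihood (Zhang et al., 2022). In all these problems the responses stay fixed when covariates are added, so a lost maximum cannot return. Unbounded surrogate risks are familiar in positive-unlabeled learning (Kiryo et al., 2017), and heavy-tailed weights in fixed dimension are studied by Ma and Wang (2020). In growing dimension, Su et al. (2023) find that the classical advantage of estimated propensity scores ends near $p=\sqrt n$. Yadlowsky (2022) and Celentano and Wainwright (2023) analyse the bias caused by fitted weights when $p$ is proportional to $n$.

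We know of no earlier existence threshold for a criterion whose responses come from a high-dimensional first-stage fit. We show that (i) the maximum is lost at a dimension smaller than any power of $n$; (ii) when censoring depends weakly on the covariates, it returns at a dimension proportional to $n$; and (iii) it does not return there with true or independently fitted weights. Both transitions are located with their leading constants.

Section 2 gives the model and Section 3 the estimators. The results are stated in Section 4 and discussed in Section 5. All proofs are in the Appendix (Section 6).

## 2 Preliminaries

Let $X=(1,Z^\top)^\top$ with $Z\in\mathbb R^p$. The study ends at time $\tau$, and a subject may drop out earlier at time $C'$, so the censoring time is $C=C'\wedge\tau$. We observe $n$ independent copies of $(Y,\Delta,X)$, where $Y=T\wedge C$ and $\Delta=\mathbb 1(T\le C)$. The variables $B$, $T_0$ and $C'$ are independent given $X$, and $0<T_0\le\tau$. Both working models are correct:
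$$
\pi(X)=\frac1{1+e^{-\theta_0^\top X}},\qquad \Pr(C'>t\mid X)=\exp\{-\Lambda(t)e^{\beta^\top Z}\},
$$
with $\Lambda$ continuous and $\Lambda(0)=0$. Put
$$
m=\Lambda(Y)e^{\beta^\top Z},\qquad W=\Delta e^{m}.
$$
The identity on which the method rests is $\mathbb E(W\mid X)=1-\pi(X)$.

Let $D=\mathbb 1(\Delta=0,Y<\tau)$ be the dropout indicator. The results involve two features of the model,
$$
b=|\beta|,\qquad d=\Pr(D=1),
$$
where $|\cdot|$ is the Euclidean norm. We write "w.h.p." for "with probability tending to one as $n\to\infty$".

## 3 Estimation

### 3.1 The censoring model

Let $\mathcal D=\{k:D_k=1\}$ and $S_k(\gamma)=\sum_{j:Y_j\ge Y_k}e^{\gamma^\top Z_j}$. The Cox estimator $\hat\beta$ minimizes
$$
Q(\gamma)=\sum_{k\in\mathcal D}\{\log S_k(\gamma)-\gamma^\top Z_k\},
$$
and the Breslow estimator is $\hat\Lambda(t)=\sum_{k\in\mathcal D:Y_k\le t}1/S_k(\hat\beta)$. Dropout times and event times are almost surely distinct, so the fitted weights are
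$$
\hat W_i=\Delta_ie^{\hat m_i},\qquad \hat m_i=\hat\Lambda(Y_i)e^{\hat\beta^\top Z_i}.
$$
A subscript $-i$ means that subject $i$ has been deleted. Deleted fits serve only in the analysis.

### 3.2 The cure model

For a vector of weights $V\in[0,\infty)^n$, the logistic log-likelihood with responses $1-V_i$ is
$$
\ell(\theta;V)=-\sum_{i=1}^n\big\{V_i\,\theta^\top X_i+\log(1+e^{-\theta^\top X_i})\big\}.
$$
The estimator $\hat\theta$ of Burke and Patilea maximizes $\ell(\theta;\hat W)$ over $\mathbb R^{p+1}$. Its infeasible version uses the true weights $W=(W_1,\dots,W_n)$.

We say that $\ell(\cdot\,;V)$ *collapses* if, w.h.p.,
$$
\sup_\theta\Big\{\ell(\theta;V)-\lambda\sum_{j=1}^p|\theta_{(j)}|\Big\}=\infty\qquad\text{for all }0\le\lambda\le n/\sqrt p .
$$
For $p\le n$, this covers the unpenalized criterion and the lasso with any $\lambda\le\sqrt n$. Restricting $\theta$ to a compact set does not repair a collapse, since concavity then forces the maximizer onto the boundary.

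## 4 Asymptotic results

We fix a model with a few relevant covariates and append pure noise. Subscripts $\mathcal A$ and $\mathcal N$ denote the first $p_0$ and the last $p-p_0$ coordinates of a vector in $\mathbb R^p$. Let $K\ge2$ be a constant.

**Assumption 1.** *(The covariates)* We have $Z\sim N(0,I_p)$, with $p=p_n\ge p_0$ and $p_0\le K$. The block $Z_{\mathcal N}$ is independent of $(Z_{\mathcal A},B,T_0,C')$, whose law does not depend on $n$.

**Assumption 2.** *(The cure, censoring and latency laws)*

1. $|\theta_0|\le K$, $0<b\le K$ and $\Lambda(\tau)\le K$.
2. There are a time $t_0$ with $\Lambda(t_0)\ge1/K$ and a probability measure $\nu$ on $[t_0,\tau]$ such that $\Pr(T_0\in\cdot\mid X)\ge\nu/K$.

Assumption 2.2 holds for large $K$ if, for example, $T_0$ is independent of $X$ and $\Pr\{\Lambda(T_0)>0\}>0$. The unpenalized estimators are equivariant under linear maps, so the conclusions about them extend to correlated Gaussian covariates, with $b^2=\mathrm{Var}(\beta^\top Z)$. The true weights are unbounded here, so the setting lies outside the positivity condition in Lemma 1 of Burke and Patilea (2021).

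### 4.1 Loss of the maximum

The following lemma applies to all weights simultaneously, so they may depend on the data in any way. Write
$$
U(V)=\nabla\ell(\theta_0;V)=\sum_{i=1}^n\{1-\pi(X_i)-V_i\}X_i .
$$

**Lemma 1.** *Under Assumptions 1 and 2, there are constants $c,M>0$, depending only on $K$, such that the following hold w.h.p. for all $V\in[0,\infty)^n$.*

1. *Let $p\le cn$. If $|U(V)|\le cn$, then $\ell(\cdot\,;V)$ has a unique maximizer, which lies within $M|U(V)|/n$ of $\theta_0$.*
2. *Let $p\le n$ and $p/\log n\to\infty$. If the penalized criterion is bounded above for some $\lambda\le n/\sqrt p$, then*
$$
\frac1n\sum_{i=1}^nV_i^2\le M\,\frac np\log\frac{en}p. \tag{1}
$$

Define $L_n=(\log\log n)^2/b^2$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $\varepsilon\in(0,1)$.*

1. *If $\log p\le(1-\varepsilon)L_n$, then w.h.p. $\ell(\cdot\,;W)$ and $\ell(\cdot\,;\hat W)$ have unique maximizers. Both are consistent for $\theta_0$ in Euclidean norm.*
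2. *If $\log p\ge(1+\varepsilon)L_n$ and $p\le n$, then $\ell(\cdot\,;W)$ collapses. If also $p=o(n)$, then $\ell(\cdot\,;\hat W)$ collapses.*

By Lemma 1.1 with $V_i=1-B_i$, observed cure labels would give a consistent estimator for every $p=o(n)$.

### 4.2 The fitted weights

When $p$ is proportional to $n$, each subject influences its own weight. An uncensored subject has not dropped out, so its presence lowers its fitted dropout hazard. The strength of this effect is governed by the number of covariates per expected dropout,
$$
v=\frac p{nd}.
$$
Put $u_i=\hat\beta_{-i}-\beta$ and $\xi_i=u_i^\top Z_i$, and let
$$
\mathcal U_\varepsilon=\big\{u:\ |u_{\mathcal A}|\le\varepsilon\sqrt v,\ \ \big||u_{\mathcal N}|-\sqrt v\big|\le\varepsilon\sqrt v\big\}.
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. For every $\varepsilon\in(0,1)$ there is $\delta>0$, depending only on $\varepsilon$ and $K$, with the following property. If $b\le\delta$ and $p/n$ has a limit in $(0,\delta]$, then w.h.p., for all $i$:*

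1. *$\hat\beta-\beta$ and $u_i$ belong to $\mathcal U_\varepsilon$;*
2. *if $\Delta_i=1$ and $\hat m_i\ge1$, then $\hat m_i\,e^{(1-\varepsilon)v\hat m_i}\le(1+\varepsilon)\,m_ie^{\xi_i}$;*
3. *if $\Delta_i=1$ and $Y_i\ge t_0$, then $\hat m_i\,e^{(1+\varepsilon)v\hat m_i}\ge(1-\varepsilon)\,m_ie^{\xi_i}$.*

Overfitting thus acts as a soft truncation of the weights, starting near $e^{1/v}$. The relation $\hat me^{v\hat m}\approx me^\xi$ has the proximal form familiar from leave-one-out analysis (El Karoui et al., 2013). Related equations for hazard regression appear in Coolen et al. (2017), Zhang et al. (2022) and Massa (2025). Here the upper bound is needed for every subject at once, because $\hat m_i$ is exponentiated and a single large weight can destroy the maximum.

### 4.3 Return of the maximum

For $b<1$, define
$$
\kappa_b=\frac{d\,b^2}{4\log^2b}.
$$

**Theorem 3.** *Let Assumptions 1 and 2 hold. For every $\varepsilon\in(0,1)$ there is $\delta\in(0,1/3)$, depending only on $\varepsilon$ and $K$, such that the following hold when $b\le\delta$.*

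1. *If $\log p\ge(1+\varepsilon)L_n$ and $p\le(1-\varepsilon)\kappa_bn$, then $\ell(\cdot\,;\hat W)$ collapses.*
2. *If $(1+\varepsilon)\kappa_bn\le p\le\delta n$, then w.h.p. $\hat\theta$ exists, is unique, and satisfies*
$$
|\hat\theta-\theta_0|\le M\sqrt{p/n},
$$
*where $M$ depends only on $K$.*
3. *In the range of part 2, the criterion collapses if the true weights are used, or if the Cox model is fitted on an independent sample of size $n$.*

The range in part 2 is not empty, since $2\kappa_b\le b^2<\delta$. The maximum is eventually lost again. When $p\ge n-1$, the $X_i$ are linearly independent, and a stationary point would require a fitted cure probability of one for each censored subject.

The following informal count explains $\kappa_b$. The subjects that decide whether (1) holds have $\hat m_i\approx1/v$, and three things have happened to them.

- Their log relative risk is near $\log(1/v)$, which has probability about $\exp\{-\log^2v/(2b^2)\}$.
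- They have escaped censoring, which has probability about $e^{-1/v}$.
- Their error $\xi_i$ is near one and offsets the truncation, which has probability about $e^{-1/(2v)}$.

Their squared weight is about $e^{2/v}$. They therefore contribute about $\exp\{1/(2v)-\log^2v/(2b^2)\}$ to the left side of (1). The exponent changes sign at $v\log^2v=b^2$, that is, at $p/n\sim\kappa_b$.

## 5 Discussion

In fixed dimension, estimating the censoring law reduces a variance. In the range of Theorem 3.2 it decides whether there is an estimator at all, and the error then has the same order as with observed cure labels. The benefit comes from the influence of each subject on its own weight, which is the effect that sample splitting removes.

The results have limits. The return is proved only for small $b$, and its constant is identified only as $b\to0$. We have not located the upper end of the second existence phase. Gaussian tails enter both thresholds. Finally, $n$ tends to infinity first. Near the return point, the decisive subjects form a fraction of about $e^{-2/v}$ of the sample, so $\kappa_b$ should not be read as a numerical rule for samples of ordinary size.

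## 6 Appendix

### 6.1 Notation and standard facts

Below, $c$ and $M$ are positive constants that depend only on $K$ and may change from line to line. Put
$$
\kappa=\max(p,\log n)/n,\qquad \eta_i=\beta^\top Z_i,\qquad \varphi(x)=e^x-1-x .
$$
Note that $\varphi(x)\ge\min(x^2,|x|)/3$. The matrices $\mathbf Z$ and $\mathbf X$ have rows $Z_i^\top$ and $X_i^\top$, and $N$ is a standard normal variable. All claims concern limits of probabilities, so we may pass to a subsequence along which $p/n$ converges.

Given $X$, the variable $m$ is at most $Ke^\eta$ and is stochastically smaller than a unit exponential. The residual $D-m$ is a counting process martingale evaluated at $\tau$, so $\mathbb E(D-m\mid X)=0$ and $\mathbb E(D-m)^2=\mathbb Em=d$. Considering cured subjects shows that $d\ge c$ and $\Pr(Y=\tau)\ge c$.

For $p\le n$, the following three facts hold w.h.p.

**(F1)** By Gaussian tail bounds and the law of large numbers,
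$$
\|\mathbf X\|_{\rm op}\le M\sqrt n,\quad \max_j|Z_j|^2\le Mn\kappa,\quad \max_j|Z_{j,\mathcal A}|\le M\sqrt{\log n},\quad \sum_je^{2\eta_j}\le Mn.
$$

**(F2)** The sets $\{Y\ge t,\ |\gamma^\top Z|\le y,\ |w^\top X|\ge y'\}$ form a VC class of dimension at most $Mp$. Their empirical frequencies are therefore uniformly within $M\sqrt\kappa$ of their probabilities (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1, with the bounded differences inequality). Hence, for $\kappa$ below a small constant, all $|\gamma|\le K+1$ and all $w\in\mathbb R^{p+1}$,
$$
\#\{j:\ Y_j=\tau,\ |\gamma^\top Z_j|\le M,\ |w^\top X_j|\ge c|w|\}\ge cn. \tag{2}
$$

**(F3)** Suppose $p/\log n\to\infty$, and let $s=\lfloor cp/\log(en/p)\rfloor$. Then
$$
|x|/2\le p^{-1/2}|\mathbf Z^\top x|\le2|x|
$$
for all $x\in\mathbb R^n$ with at most $s$ nonzero entries (Baraniuk et al., 2008, Theorem 5.2).

Split an arbitrary $x$ into blocks $x_0,x_1,\dots$ of $s$ entries, in decreasing order of magnitude. Then $\sum_{l\ge1}|x_l|\le\|x\|_1/\sqrt s$, and applying (F3) to each block gives
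$$
|x|\le2p^{-1/2}|\mathbf Z^\top x|+5s^{-1/2}\|x\|_1. \tag{3}
$$
This is a standard robust form of the inequality of Garnaev and Gluskin (1984).

**Proof of Lemma 1.** The first-order Taylor remainder of $\ell$ does not involve $V$. Apply (2) with $\gamma$ the slope part of $\theta_0$. For $|w|\le1$ this gives
$$
\ell(\theta_0+w;V)\le\ell(\theta_0;V)+w^\top U(V)-cn|w|^2 .
$$
Part 1 follows by strict concavity.

For part 2, subtract $\epsilon(1+|\theta|^2)^{1/2}$ from the bounded penalized criterion. The result has a maximizer. Letting $\epsilon\to0$ in its optimality conditions gives, by compactness, a vector $q\in[0,1]^n$ with
$$
\sum_i(V_i-q_i)=0,\qquad \|\mathbf Z^\top(V-q)\|_\infty\le\lambda.
$$
Since $V\ge0$, we have $\|V-q\|_1\le2n$. Now (3) yields $|V|\le\sqrt n+2\lambda+10n/\sqrt s$, which implies (1). ∎

### 6.2 The Cox fit

We use Breslow's form of the likelihood. For $\omega=(\gamma,\alpha)\in\mathbb R^p\times\mathbb R^{\mathcal D}$, put
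$$
\Lambda_\omega(t)=\sum_{k\in\mathcal D:Y_k\le t}e^{\alpha_k},\qquad f_j(\omega)=\Lambda_\omega(Y_j)e^{\gamma^\top Z_j},
$$
$$
F(\omega)=\sum_jf_j(\omega)-\sum_{k\in\mathcal D}(\alpha_k+\gamma^\top Z_k).
$$
The function $F$ is convex. Its minimum over $\alpha$ equals $Q(\gamma)+|\mathcal D|$ and is attained at $e^{\alpha_k}=1/S_k(\gamma)$. Call this point $\omega(\gamma)$. Then
$$
\nabla Q(\gamma)=\sum_j\{f_j(\omega(\gamma))-D_j\}Z_j,\qquad \sum_jf_j(\omega(\gamma))=|\mathcal D|. \tag{4}
$$

Let $\mathcal R(\omega,\omega')=F(\omega')-F(\omega)-(\omega'-\omega)^\top\nabla F(\omega)$. For $\omega'-\omega=(u,a)$,
$$
\mathcal R(\omega,\omega')=\sum_{k\in\mathcal D}e^{\alpha_k}\sum_{j:Y_j\ge Y_k}e^{\gamma^\top Z_j}\varphi(u^\top Z_j+a_k). \tag{5}
$$
Moreover,
$$
Q(\gamma+u)-Q(\gamma)-u^\top\nabla Q(\gamma)=\min_a\mathcal R\big(\omega(\gamma),\omega(\gamma)+(u,a)\big). \tag{6}
$$
For $|\gamma|\le K+1$, (2) gives
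$$
S_k(\gamma)\ge cn,\qquad \mathcal R(\omega,\omega')\ge cn\sum_ke^{\alpha_k}\min(\rho_k^2,\rho_k),\qquad \rho_k^2=|u|^2+a_k^2. \tag{7}
$$
All of this remains true after deleting any one subject.

**Lemma 2.** *If $\limsup p/n$ is below a small constant, then w.h.p. the full fit and all $n$ deleted fits exist and are unique. Each of these fits $(\gamma,\Gamma)$ satisfies*
$$
|\gamma-\beta|\le M_1\sqrt\kappa,\qquad \sup_{t\le\tau}|\Gamma(t)-\Lambda(t)|\le M\sqrt\kappa,\qquad \Gamma\le(1+M\sqrt\kappa)\Lambda+n^{-1/3}, \tag{8}
$$
*where $M_1$ depends only on $K$. In addition, for all $i$,*
$$
|\hat\beta-\hat\beta_{-i}|\le M\sqrt{\kappa/n}\,\big(1+e^{\hat\beta_{-i}^\top Z_i}\big). \tag{9}
$$

**Proof.** Let $\bar\Lambda=\Lambda_{\omega(\beta)}$. Stop $\bar\Lambda-\Lambda$ when the total relative risk of the risk set falls below $cn$, which w.h.p. does not happen before $\tau$. The stopped process is a martingale with variance at most $M/n$. Hence $\|\bar\Lambda-\Lambda\|_\infty=O_{\mathbb P}(n^{-1/2})$.

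Put $r_j=D_j-f_j(\omega(\beta))$. Then $|r|^2/n\to d$ in probability, and the $\mathcal A$ block of $\nabla Q(\beta)=-\mathbf Z^\top r$ is $O_{\mathbb P}(\sqrt n)$. The vector $r$ is independent of the noise covariates, so the $\mathcal N$ block has squared norm $|r|^2\chi^2_{p-p_0}$. Thus $|\nabla Q(\beta)|\le Mn\sqrt\kappa$ w.h.p.

Deleting subject $i$ removes at most one term of $Q$. It also moves the weighted covariate mean of the $k$th risk set by at most $2\max_j|Z_j|\,e^{\gamma^\top Z_i}/S_k(\gamma)$. So, for $|\gamma|\le K+1$,
$$
|\nabla Q(\gamma)-\nabla Q_{-i}(\gamma)|\le M\sqrt{n\kappa}\,(1+e^{\gamma^\top Z_i}). \tag{10}
$$
As $\max_ie^{\eta_i}\le n^{o(1)}$, we also have $|\nabla Q_{-i}(\beta)|\le Mn\sqrt\kappa$ for every $i$.

By (6) and (7), the remainders of $Q$ and $Q_{-i}$ at $\beta$ are at least $cn|u|^2$ for $|u|\le1$. These functions are strictly convex, since by (2) no risk set has its covariates in a hyperplane. This gives existence, uniqueness and the first bound in (8).

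Let $u=\hat\beta-\beta$ and $l_k=\log\{S_k(\hat\beta)/S_k(\beta)\}$. By (F1) and (7), the weighted covariate means at $\beta$ have norm at most $M$. Jensen's inequality therefore gives $l_k\ge-M|u|$. On the other hand, $Q(\hat\beta)\le Q(\beta)$ gives
$$
\sum_kl_k\le\sum_{k\in\mathcal D}u^\top Z_k\le Mn|u|.
$$
Consequently $\sum_k|l_k|\le Mn|u|$, and
$$
\|\hat\Lambda-\bar\Lambda\|_\infty\le\sum_k\frac{|e^{-l_k}-1|}{S_k(\beta)}\le M|u|,\qquad \hat\Lambda\le e^{M|u|}\bar\Lambda .
$$
This proves (8) for the full fit. The same argument applies to each deleted fit, because deletion changes $S_k(\beta)$ by a relative amount $n^{-1+o(1)}$ at most.

Finally, let $w=\hat\beta_{-i}-\hat\beta$. Since $\hat\Lambda(\tau)\ge c$, (6), (7) and convexity give
$$
cn|w|^2\le Q(\hat\beta_{-i})-Q(\hat\beta)\le w^\top\nabla Q(\hat\beta_{-i}).
$$
Now (9) follows from (10) at $\gamma=\hat\beta_{-i}$. ∎

From now on, set $u_i=0$ if $\hat\beta_{-i}$ is undefined or violates the first bound in (8). This changes nothing w.h.p. It makes $u_i$ a vector of norm at most $M_1\sqrt\kappa$ that is independent of subject $i$. Hence, w.h.p. and for all $i$,
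$$
|\xi_i|\le M\sqrt{\log n},\qquad |\hat\beta-\hat\beta_{-i}|\le n^{-1/2+o(1)},\qquad |\hat\beta^\top Z_i-\eta_i-\xi_i|\le M\kappa(1+e^{\eta_i+\xi_i}). \tag{11}
$$

**Lemma 3.** *In the setting of Lemma 2, let $O_i=(Y_i,\Delta_i,X_i)$. Let $\psi_n(o,y)$ be bounded and Lipschitz in $y$, uniformly in $o$ and $n$. Put $\bar\psi_n(u)=\mathbb E\psi_n(O,u^\top Z)$. Then*
$$
\frac1n\sum_{i=1}^n\{\psi_n(O_i,\xi_i)-\bar\psi_n(u_i)\}\to0\quad\text{in probability.}
$$

**Proof.** The summands $G_i$ are bounded and exchangeable, so it suffices to show $\mathbb EG_1G_2\to0$. Let $u_{12}$ be the estimation error with subjects 1 and 2 deleted, or zero if that fit is undefined.

Applying (11) to the sample without subject 1 gives $|u_1-u_{12}|\to0$ in probability. This difference is independent of $Z_1$, so $(u_1-u_{12})^\top Z_1\to0$ in probability too. The same holds with the indices exchanged. Since $\bar\psi_n$ is Lipschitz, replacing $u_1$ and $u_2$ by $u_{12}$ changes $\mathbb EG_1G_2$ by $o(1)$. After this replacement, the two factors are independent and centred given $u_{12}$. ∎

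### 6.3 Proofs of the theorems

We first count subjects with large true weights. For $x\ge K$, let $z=\log(2Kx)/b$. Call a subject *$x$-heavy* if
$$
\Delta=1,\qquad Y\ge t_0,\qquad m\in[x,x+1],\qquad |Z_{\mathcal A}|\le z+1 .
$$
This event is independent of $Z_{\mathcal N}$.

For each $t\in[t_0,\tau]$, the condition $\Lambda(t)e^\eta\in[x,x+1]$ places the standard normal variable $\eta/b$ in a subinterval of $[0,z]$ of length at least $1/(2Kx)$. For such a subject with $T_0=t$, the probability of escaping censoring is at least $e^{-x-1}$. Also, $1-\pi(X)\ge ce^{-Kz}$ when $|Z_{\mathcal A}|\le z+1$. By Assumption 2.2, the probability $q(x)$ of being $x$-heavy satisfies
$$
q(x)\ge e^{-x-J(x)},\qquad J(x)=\frac{z^2}2+Kz+\log x+M. \tag{12}
$$
For fixed $b$, we have $J(x)\sim\log^2x/(2b^2)$ as $x\to\infty$.

**Proof of Theorem 1.** *Part 1.* By Lemma 1, it suffices to show that $U(W)$ and $U(\hat W)$ are $o_{\mathbb P}(n)$.

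The first $p_0+1$ coordinates of $U(W)$ are $o_{\mathbb P}(n)$ by the law of large numbers. The others have squared norm $\chi^2_{p-p_0}\sum_i\{1-\pi(X_i)-W_i\}^2$. So we need $\sum_iW_i^2=o_{\mathbb P}(n^2/p)$.

Let $x_n=\log n-(1-\varepsilon)L_n/2$, and note that $\Pr(Ke^\eta>x_n/2)=e^{-\{1+o(1)\}L_n/2}$. Then
$$
n\Pr(m>x_n)\le ne^{-x_n}\Pr(Ke^\eta>x_n)\to0 .
$$
Using $\mathbb E(W\mid X)\le1$, we also have
$$
\mathbb E\{W^2\mathbb 1(m\le x_n)\}\le e^{x_n/2}+e^{x_n}\Pr(Ke^\eta>x_n/2)\le\sqrt n+ne^{-\{1-\varepsilon/2+o(1)\}L_n}=o(n/p).
$$
Hence $U(W)=o_{\mathbb P}(n)$.

Since $p=n^{o(1)}$, (8) and (F1) give $\max_i|\hat m_i-m_i|\le n^{-1/2+o(1)}$ and $\max_i|X_i|\le n^{o(1)}$ w.h.p. Therefore
$$
|U(\hat W)-U(W)|\le n^{-1/2+o(1)}\sum_iW_i=o_{\mathbb P}(n).
$$

*Part 2.* We show that (1) fails. Suppose first that $p/n$ has a positive limit. For each fixed $x$, (12) gives $n^{-1}\sum W_i^2\ge e^{x-J(x)}/2$ w.h.p. This contradicts (1) when $x$ is large.

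Now suppose $l=\log(n/p)\to\infty$, and take
$$
x=l+(1+\varepsilon/2)\frac{\log^2l}{2b^2}.
$$
Since $l\le\log n$, (12) gives $nq(x)\ge p\,e^{-\{1+\varepsilon/4+o(1)\}L_n}\to\infty$. So w.h.p. at least $nq(x)/2$ subjects are $x$-heavy.

Given that subject $i$ is $x$-heavy, $|\xi_i|$ is stochastically smaller than $M_1\sqrt\kappa\,(z+1+|N|)$, where $\kappa=e^{-l}$. By Markov's inequality, w.h.p. at least $nq(x)/4$ subjects are $x$-heavy and have $|\xi_i|\le1/x$. These subjects have $e^{\eta_i}\le2Kx$, so (8) and (11) give
$$
\hat m_i\ge x\,(1-1/x-M\kappa x-M\sqrt\kappa)\ge x-2 .
$$
For both $V=W$ and $V=\hat W$, it follows that
$$
\frac1n\sum_iV_i^2\ge ce^{x-J(x)}=\frac np\exp\Big[\{\varepsilon/4+o(1)\}\frac{\log^2l}{b^2}\Big].
$$
This exceeds the bound $M(n/p)(1+l)$ in (1). ∎

**Proof of Theorem 2.** It suffices to prove the claims for small $\varepsilon$, with $M\sqrt\varepsilon$ in place of $\varepsilon$. We take $\delta$ small given $\varepsilon$. All bounds hold w.h.p., and all $o(1)$ terms are uniform in $i$.

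*Step 1: curvature.* Let $\omega=(\gamma,\alpha)$ be $\omega(\beta)$, the full fit or a deleted fit. Let $\omega'-\omega=(u,a)$ with $|u|\le2M_1\sqrt\kappa$. We claim that
$$
\mathcal R(\omega,\omega')\ge\frac n2\big\{d|u_{\mathcal N}|^2+c|u_{\mathcal A}|^2-M\varepsilon|u|^2\big\}, \tag{13}
$$
even if one subject is deleted from (5).

Let $H(t)=\Pr(Y\ge t)\ge c$. There is $R=R(\varepsilon,K)$ such that, for all unit vectors $w$, all real $y$ and all $t\le\tau$,
$$
\mathbb E\big[\mathbb 1(Y\ge t)\min\{(w^\top Z+y)^2,R^2\}\big]\ge H(t)|w_{\mathcal N}|^2+c|w_{\mathcal A}|^2-\varepsilon .
$$
Without truncation, this follows from the independence of $Z_{\mathcal N}$ and Gaussian anti-concentration. If $|y|\le R/2$, truncation costs at most $4\mathbb E\{N^2\mathbb 1(|N|>R/2)\}$. If $|y|>R/2$, the left side exceeds one for large $R$. By (F2), integrated over levels, the empirical version differs from this expectation by at most $MR^2\sqrt\kappa$.

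For small $\delta$, we have $\varphi(x)\ge(1-\varepsilon)\min(x^2,R^2|u|^2)/2$ for all $x$. Also $e^{\gamma^\top Z_j}\ge1-|\gamma^\top Z_j|$ and $\sum_j|\gamma^\top Z_j|\le Mn(b+\sqrt\kappa)$. The inner sum in (5) is therefore at least
$$
\frac n2\big\{H(Y_k)|u_{\mathcal N}|^2+c|u_{\mathcal A}|^2-M\varepsilon|u|^2\big\}.
$$
To sum over $k$, note that $c\le\Lambda_\omega(\tau)\le M$. By (8) and Fubini's theorem,
$$
\int H\,\mathrm d\Lambda_\omega=\mathbb E\Lambda(Y)+O(\sqrt\kappa)=d+O(\sqrt\kappa+b).
$$
This proves (13).

*Step 2: the estimation error.* Take $r$ from the proof of Lemma 2, and let $g$ be $\mathbf Z^\top r$ with its $\mathcal A$ block set to zero. Then $|g|=nd\sqrt v\{1+o(1)\}$. Put $u^*=g/(nd)$.

Decompose the noise columns of $\mathbf Z$ along $r$ and its orthogonal complement. This gives the representation
$$
u^{*\top}Z_j=\{v+o(1)\}r_j+\{\sqrt v+o(1)\}N_j,
$$
where the $N_j$ are independent standard normals, independent of the non-noise data. Use $r_j\le1$, the bound $\varphi(x)\le x^2e^{\max(x,0)}/2$ and the law of large numbers to obtain
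$$
\sum_jf_j(\omega(\beta))\,\varphi(u^{*\top}Z_j)\le\frac{nv}2(d+M\sqrt v).
$$
Choosing $a=0$ in (6) now gives
$$
Q(\hat\beta)-Q(\beta)\le Q(\beta+u^*)-Q(\beta)\le-(1-\varepsilon)p/2 .
$$
With $u=\hat\beta-\beta$, (6) and (13) give the opposite bound
$$
Q(\hat\beta)-Q(\beta)\ge-\frac p2+\frac{nd}2\big(|u_{\mathcal N}|-\sqrt v\big)^2+cn|u_{\mathcal A}|^2-M\varepsilon p .
$$
These prove part 1 for $\hat\beta$, and (11) extends it to every $u_i$.

*Step 3: an identity.* Fix $i$ with $\Delta_i=1$ and $\hat m_i>0$. Then $i\notin\mathcal D$, so $F_{-i}=F-f_i$. Let $\hat\omega$ and $\tilde\omega$ minimize $F$ and $F_{-i}$. By (8) and (11),
$$
\tilde m_i:=f_i(\tilde\omega)\le(1+\varepsilon)m_ie^{\xi_i}+o(1)\le n^{o(1)}. \tag{14}
$$
We have $\nabla F_{-i}(\tilde\omega)=0$ and $\nabla F_{-i}(\hat\omega)=-\nabla f_i(\hat\omega)$. Since $\log f_i$ is convex,
$$
\mathcal R_{-i}(\hat\omega,\tilde\omega)+\mathcal R_{-i}(\tilde\omega,\hat\omega)=\hat m_i\,(\tilde\omega-\hat\omega)^\top\nabla\log f_i(\hat\omega)\le\hat m_i\log\frac{\tilde m_i}{\hat m_i}. \tag{15}
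$$

*Step 4: the upper bound.* Put $\zeta_{ij}=Z_{j,\mathcal N}^\top Z_{i,\mathcal N}/|Z_{i,\mathcal N}|$. For fixed $i$ and $j\ne i$, these are independent standard normals, independent of the $m_j$. Gaussian tail bounds, fourth moment bounds for the sums, and a union bound over $i$ give
$$
|Z_{i,\mathcal N}|^2=p\{1+o(1)\},\quad \max_{j\ne i}|\zeta_{ij}|\le3\sqrt{\log n},\quad \sum_{j\ne i}\zeta_{ij}^{16}\le Mn,\quad \sum_{j\ne i}m_j\zeta_{ij}^2\le n(d+\varepsilon).
$$

Let $\omega=(\gamma,\alpha)$ be $\hat\omega$ or $\tilde\omega$, and put $\mu_j=f_j(\omega)$. We claim that
$$
\sum_{j\ne i}\mu_j\zeta_{ij}^2\le(1+M\varepsilon)nd. \tag{16}
$$
Let $\mathcal J=\{j\ne i:|(\gamma-\beta)^\top Z_j|>\varepsilon\}$. Outside $\mathcal J$ we have $\mu_j\le e^\varepsilon(m_j+M\sqrt\kappa\,e^{\eta_j})$, so these indices contribute at most $(1+M\varepsilon)nd$.

By (F3), any subset of $\mathcal J$ with at most $s$ elements has at most $4pM_1^2\kappa/\varepsilon^2$ elements. This number is below $s$ for small $\delta$, so $|\mathcal J|\le Mn\kappa^2/\varepsilon^2$. Next, (3) and the score equations (4) give $\sum_{j\ne i}\mu_j^2\le Mn\log(e/\kappa)/\kappa$. Hölder's inequality with exponents $2$, $8/3$ and $8$ yields
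$$
\sum_{j\in\mathcal J}\mu_j\zeta_{ij}^2\le Mn\,\varepsilon^{-3/4}\kappa^{1/4}\sqrt{\log(e/\kappa)}\le\varepsilon n .
$$
This proves (16).

Let $\mathbf e$ be the direction whose $\gamma_{\mathcal N}$ component is $Z_{i,\mathcal N}/|Z_{i,\mathcal N}|^2$ and whose other components vanish. Then $\mathbf e^\top\nabla f_i(\hat\omega)=\hat m_i$. For $0\le t\le\log n$, (5) and (16) give
$$
\mathcal R_{-i}(\omega,\omega\pm t\mathbf e)=\sum_{j\ne i}\mu_j\,\varphi\big(\pm t\zeta_{ij}/|Z_{i,\mathcal N}|\big)\le(1+M\varepsilon)\frac{t^2}{2v}.
$$
For any $\omega,\omega'$ and $y$, the inequality $\mathcal R_{-i}(\omega',\omega+y)\ge0$ can be rewritten as
$$
\mathcal R_{-i}(\omega',\omega)\ge y^\top\{\nabla F_{-i}(\omega')-\nabla F_{-i}(\omega)\}-\mathcal R_{-i}(\omega,\omega+y).
$$
Apply this with $(\omega',\omega,y)=(\tilde\omega,\hat\omega,t\mathbf e)$ and with $(\hat\omega,\tilde\omega,-t\mathbf e)$. By (15),
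$$
\hat m_i\log(\tilde m_i/\hat m_i)\ge2t\hat m_i-(1+M\varepsilon)t^2/v .
$$
Take $t=\min\{v\hat m_i/(1+M\varepsilon),\log n\}$ to get $\hat m_ie^t\le\tilde m_i$. If $\hat m_i\ge1$, then (14) excludes $t=\log n$, and part 2 follows.

*Step 5: the lower bound.* Suppose $Y_i\ge t_0$, so that $\hat\Lambda(Y_i)\ge(1-\varepsilon)\Lambda(Y_i)\ge c$. Write $\tilde\omega-\hat\omega=(w,a)$. The middle expression in (15) is $\hat m_i(w^\top Z_i+\bar a)$, where
$$
\bar a=\frac1{\hat\Lambda(Y_i)}\sum_{k\in\mathcal D:Y_k\le Y_i}e^{\hat\alpha_k}a_k .
$$
The right side of (15) is at most $\tilde m_i\le n^{o(1)}$. By (7), $\sum_ke^{\hat\alpha_k}\min(a_k^2,|a_k|)\le n^{-1+o(1)}$, and hence $\bar a=o(1)$. By (11) and (F1), $w_{\mathcal A}^\top Z_{i,\mathcal A}=o(1)$.

Put $y=w_{\mathcal N}^\top Z_{i,\mathcal N}$, so that $y^2\le\{1+o(1)\}p|w_{\mathcal N}|^2$. Applying (13) to both remainders in (15) gives
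$$
(1-M\varepsilon)\,y^2/v\le\hat m_i\{y+o(1)\}.
$$
Therefore $w^\top Z_i\le(1+M\varepsilon)v\hat m_i+o(1)$. Since $\hat m_i=\hat\Lambda(Y_i)\exp(\eta_i+\xi_i-w^\top Z_i)$, part 3 follows. ∎

**Proof of Theorem 3.** Write $\varepsilon_0$ for the $\varepsilon$ of the statement. We apply Theorem 2 with $\varepsilon$ small given $\varepsilon_0$, and then take $\delta$ small. In particular, $v$ is as small as we wish. Let $l=\log(1/v)$.

The function $v\log^2v$ is increasing near zero. At $v=(1\pm\varepsilon_0)\kappa_b/d$, it is asymptotic to $(1\pm\varepsilon_0)b^2$ as $b\to0$. Hence
$$
vl^2\le(1-\varepsilon_0/2)b^2\ \text{ in part 1},\qquad vl^2\ge(1+\varepsilon_0/2)b^2\ \text{ in part 2}. \tag{17}
$$

*Part 1.* Theorem 1 covers $p/n\to0$, so suppose the limit is positive. Take $x=1/v$ in (12). By (17),
$$
z+1\le2/\sqrt v,\qquad J(x)\le(1/2-\varepsilon_0/8)/v .
$$
For $u\in\mathcal U_\varepsilon$, an $x$-heavy subject has $|u_{\mathcal A}^\top Z_{\mathcal A}|\le2\varepsilon$. The Gaussian tail of $u_{\mathcal N}^\top Z_{\mathcal N}$ then gives
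$$
\Pr(x\text{-heavy},\ u^\top Z\ge1+\varepsilon)\ge q(x)\,e^{-(1/2+M\varepsilon)/v}\ge e^{-(2-\varepsilon_0/8+M\varepsilon)/v}.
$$

Apply Lemma 3 to $\psi_n=\mathbb 1(x\text{-heavy})\min\{1,(y-1)_+/\varepsilon\}$. W.h.p., the proportion of subjects that are $x$-heavy with $\xi_i\ge1$ is at least half of the last bound. For these subjects, Theorem 2.3 gives $v\hat m_ie^{(1+\varepsilon)v\hat m_i}\ge(1-\varepsilon)e$, so $v\hat m_i\ge1-\varepsilon$. Thus
$$
\frac1n\sum_i\hat W_i^2\ge\tfrac12e^{(\varepsilon_0/8-M\varepsilon)/v}\ge\tfrac12e^{\varepsilon_0/(16v)} .
$$
This contradicts (1) for small $v$.

*Part 2.* Define $h(O,y)\ge0$ by
$$
he^{(1-\varepsilon)vh}=(1+\varepsilon)me^y .
$$
By Theorem 2.2, $\Delta_i\hat m_i\le\max(1,h_i)$, where $h_i=h(O_i,\xi_i)$.

Fix $u\in\mathcal U_\varepsilon$, and write $\xi=u^\top Z$, $h=h(O,\xi)$ and $N=u_{\mathcal N}^\top Z_{\mathcal N}/|u_{\mathcal N}|$. We have
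$$
(1+\varepsilon)m\ge h\{1+(1-\varepsilon)vh-\xi\},\qquad \xi\le\sqrt v\,\{(1+\varepsilon)|N|+\varepsilon|Z_{\mathcal A}|\}.
$$
With $a=vh$ and $y=\sqrt v|N|$, these imply
$$
v\Big\{(2+\varepsilon)h-(1-\varepsilon)\Big(m+\frac{N^2}2\Big)-\varepsilon|Z_{\mathcal A}|^2\Big\}
\le(2+\varepsilon)a-\frac{1-\varepsilon}{1+\varepsilon}\big\{a+(1-2\varepsilon)a^2-(1+\varepsilon)ay\big\}-\frac{1-\varepsilon}2y^2 .
$$
At $\varepsilon=0$, the right side is the strictly concave quadratic
$$
\tfrac12-\tfrac12(a-1)^2-\tfrac12(y-a)^2 .
$$
For small $\varepsilon$, its maximum is therefore at most $1/2+M\varepsilon$. Since $N$ is independent of $(m,Z_{\mathcal A})$,
$$
\mathbb E\big\{e^{(2+\varepsilon)h}\mid Z_{\mathcal A}\big\}\le\varepsilon^{-3/2}\exp\big\{(1/2+M\varepsilon)/v+\varepsilon|Z_{\mathcal A}|^2\big\}. \tag{18}
$$

Let $A=2eK$, and note that $h\le2Ke^{\eta+\xi}$. We split $\mathbb E\{e^{2h}\mathbb 1(h>A)\}$ into three parts, writing $M_\varepsilon$ for constants that also depend on $\varepsilon$.

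- Suppose $A<h\le v^{\varepsilon-1}$. Then $\eta+\xi>1$, and $|\beta+u|\le2l\sqrt v$ by (17). This part is at most $\exp\{2v^{\varepsilon-1}-1/(8vl^2)\}$.
- Suppose $\xi>\varepsilon l$. This has probability at most $e^{-\varepsilon^2l^2/(8v)}$. By (18) and Hölder's inequality, this part is at most $M_\varepsilon\exp\{(1-\varepsilon^3l^2/24)/v\}$.
- Suppose $h>v^{\varepsilon-1}$ and $\xi\le\varepsilon l$. Then $|Z_{\mathcal A}|\ge\eta/b\ge(1-3\varepsilon)l/b$. By (18) and (17), this part is at most
$$
M_\varepsilon\exp\Big\{\frac{1/2+M\varepsilon}v-\Big(\frac12-2\varepsilon\Big)(1-3\varepsilon)^2\frac{l^2}{b^2}\Big\}\le M_\varepsilon e^{-\varepsilon_0/(8v)} .
$$

All three bounds are $o(v)$ as $v\to0$. So $\mathbb E\{e^{2h}\mathbb 1(h>A)\}\le\kappa$ for every $u\in\mathcal U_\varepsilon$.

For $R>A+1$, apply Lemma 3 to $e^{2(h\wedge R)}\min\{1,(h-A)_+\}$. This is Lipschitz in $y$, because $0\le\partial h/\partial y\le h$. Its sample average is thus at most $\kappa+o_{\mathbb P}(1)$. By (18), the expectation of
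$$
\frac1n\sum_ie^{2h_i}\mathbb 1(h_i>R,\ u_i\in\mathcal U_\varepsilon)
$$
tends to zero as $R\to\infty$, uniformly in $n$. Since $\kappa$ is bounded away from zero, we conclude that w.h.p.
$$
\frac1n\sum_i\hat W_i^2\,\mathbb 1(\hat m_i>A+1)\le3\kappa. \tag{19}
$$

Now put $W_i^\circ=\Delta_i\exp\{m_i\wedge(A+1)\}$. By (8),
$$
|\hat W_i-W_i^\circ|\le\hat W_i\mathbb 1(\hat m_i>A+1)+M\big\{\sqrt\kappa+|(\hat\beta-\beta)^\top Z_i|+\mathbb 1(\eta_i>1)\big\}.
$$
By (17), $\Pr(\eta>1)\le e^{-1/(2vl^2)}\le\kappa$. Hence (19) and (F1) give $|\hat W-W^\circ|^2\le Mn\kappa$, and so
$$
|U(\hat W)-U(W^\circ)|\le Mn\sqrt\kappa .
$$

The weights $W_i^\circ$ are bounded and independent of the noise covariates. So the $\mathcal N$ block of $U(W^\circ)$ has norm at most $Mn\sqrt\kappa$ w.h.p. The other coordinates, divided by $n$, converge in probability to those of $\mathbb E\{X(W-W^\circ)\}$. This vector has norm at most $\sqrt\kappa$, because
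$$
0\le\mathbb E(W-W^\circ\mid X)\le\mathbb 1(\eta>1).
$$
Thus $|U(\hat W)|\le Mn\sqrt\kappa$ w.h.p., and Lemma 1.1 proves part 2.

*Part 3.* The true weights are covered by Theorem 1. Let $(\tilde\beta,\tilde\Lambda)$ be fitted on an independent sample. By Theorem 2.1 and (8), w.h.p.
$$
|\tilde\beta_{\mathcal N}|\ge\sqrt v/2,\qquad |\tilde\beta_{\mathcal A}|\le M,\qquad \tilde\Lambda(t_0)\ge c .
$$
A positive fraction of the subjects have $\Delta_i=1$, $Y_i\ge t_0$ and $|Z_{i,\mathcal A}|\le1$. Their noise covariates are independent standard normal vectors, so w.h.p. one of them has $\tilde\beta^\top Z_i\ge c\sqrt{v\log n}$. Its weight is at least $\exp(ce^{c\sqrt{v\log n}})$, which exceeds $n$ for large $n$. The criterion then tends to $+\infty$ as the unpenalized intercept tends to $-\infty$. ∎
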